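# A Direct Proof of the Complexity Bounds for Optimal PAC Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that makes random errors when checking examples against concepts can only be taught probably and approximately. Telle, Håvardstun and Hernández-Orallo (2026) determined the complexity of six problems of finding an optimal teaching set for such a learner. We give a simpler proof of their result. All the upper bounds come from one recurrence, evaluated along a depth-first search. All the lower bounds come from one reduction from satisfiability, with one example per variable and one wrong concept per clause. Its correctness follows from a union bound. This removes the passage through Hitting Set, and with it the block encoding needed for the tight exponential bound. The proof also saves a factor $k^3$ in the XP algorithms and applies to clauses of unbounded width.

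## 1 Introduction

In machine teaching, a teacher selects labelled examples that lead a learner to a target concept. The classical learner evaluates concepts without mistakes, so the teacher needs to show a counterexample to each wrong concept (Goldman and Kearns, 1995). Doing this with few examples is the Hitting Set problem (Shinohara and Miyano, 1991).

Motivated by humans and language models, Telle et al. (2026) allow each evaluation to go wrong with a known probability. They call the resulting model PAC teaching. The teacher may optimize the probability of success, the quality of the approximation or the number of examples, each under two measures of similarity. Their main result (Theorems 2–4 of their paper) gives the following bounds, for a concept class $C$, a set of $m$ examples and a size limit $k$.

| Objective | Upper bound | Lower bound |
|---|---|---|
| Probability | $O(k^3\lvert C\rvert m^k)$ | W[2]-hard in $k$ |
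| Approximation, to fixed precision | $O(k^3\lvert C\rvert m^k)$ | W[2]-hard in $k$ |
| Size | $O(m\lvert C\rvert 2^m)$ | no $2^{o(m)}$ under ETH, no $(2-\epsilon)^m$ under Strong ETH |

Theirs is the only earlier proof we know. For the upper bounds it runs a five-stage procedure afresh on every candidate set. For the lower bounds it sets all errors to zero and quotes three hardness theorems for Hitting Set.

The real work in the Strong ETH bound lies in one of these quoted theorems. Hitting Set has no negation, and the usual remedy of one element per literal doubles $m$, which loses the base $2$. Cygan et al. (2016) avoid this loss by splitting the variables into blocks and encoding the assignments of each block as half-size subsets of a slightly larger block. They then add sets that enforce the encoding, expand each clause into a family of sets, and choose the block length according to $\epsilon$.

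Is this machinery needed for PAC teaching? We show that it is not, because the learner's errors can express negation. The number of true literals in a clause is an affine function of the assignment. So is the logarithm of the probability that a wrong concept passes all its checks. We choose the errors to make the two correspond. The only outside theorem we use is the W[2]-completeness of weighted satisfiability, and the exponential bounds do not need even that.

Sections 2 and 3 recall the model and the six problems. Section 4 proves two lemmas and derives the three theorems from them.

## 2 Definitions

An instance consists of a set $X$ of $m$ examples with a distribution $\mathcal D$, a set $C$ of concepts $c:X\to\{0,1\}$, a target $c^*\in C$, and error probabilities $\gamma_L:C\times X\to[0,1]$.

When the learner checks $c(x)$ it obtains a bit $\hat c(x)$, which is wrong with probability $\gamma_L(c,x)$. As in the calculations of Telle et al., the checks are mutually independent. We say that $c$ *passes* $x$ if $\hat c(x)=c^*(x)$. This has probability

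$$
a(c,x)=\begin{cases}1-\gamma_L(c,x)&\text{if }c(x)=c^*(x),\\ \gamma_L(c,x)&\text{otherwise.}\end{cases}
$$

Whatever the labels are, we can give $a(c,x)$ any value in $[0,1]$ by choosing $\gamma_L(c,x)$.

Similarity to the target is measured for **identification** (id) or for **employment** (em), respectively by

$$
sim(c,c^*)=P_{x\sim\mathcal D}[c(x)=c^*(x)]
\qquad\text{and}\qquad
sim_L(c,c^*)=\mathbb E_{x\sim\mathcal D}[a(c,x)].
$$

Fix either measure and a threshold $q$. The concepts of similarity at least $q$ form the *good* set $G$, and the others form the *bad* set $B$. This partition can be computed in time $O(|C|m)$.

As in the original paper, the upper bounds count arithmetic operations at unit cost. In the lower bounds, numbers are rationals written in binary, and runtimes may carry any factor polynomial in the input length.

## 3 Learner and teacher behavior

The teacher presents a set $S\subseteq X$ labelled by $c^*$. The **prudent learner** computes for each concept $c$ the number $Ct(c,S)$ of examples in $S$ that $c$ passes, and picks a concept of highest count. Ties are resolved against the teacher, so teaching *succeeds* exactly when every concept of highest count is good. Let $P_q(S)$ be the probability of success. The set $S$ is *$(q,p,k)$-PAC* if $|S|\le k$ and $P_q(S)\ge p$. We may assume $1\le k\le m$.

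The **optimal teacher** faces one of three problems, each in an id and an em version.

- **Probable-optimizing:** given $q$ and $k$, find a $(q,p,k)$-PAC set with $p$ as large as possible.
- **Approx-optimizing:** given $p$ and $k$, find a $(q,p,k)$-PAC set with $q$ as large as possible among the multiples of $10^{-d}$ in $[0,1]$, where $d$ is fixed.
- **Size-optimizing:** given $q$ and $p$, find a smallest $S$ with $P_q(S)\ge p$, or report that there is none.

We do not use Theorem 1 of Telle et al., a separate claim that extra examples never hurt when errors are concept-independent and below one-half. That claim fails as stated. Take two concepts that disagree on both $x_1$ and $x_2$, with error $0$ on $x_1$ and $1/4$ on $x_2$. For identification, $P_1(\{x_1\})=1$, whereas $P_1(\{x_1,x_2\})=15/16$.

## 4 Computing optimal PAC teaching sets

### 4.1 Evaluating all teaching sets

The algorithms use the standard recurrence for a sum of independent Bernoulli variables (see Barlow and Heidtmann, 1984). We apply it directly to cumulative probabilities, one step per teaching set. Splitting the success event by the highest good count, in Equation (2), follows Telle et al.

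**Lemma 1.** *Given $q$ and $k$, the values $P_q(S)$ for all $S$ with $|S|\le k$ can be computed in total time $O(|C|\min\{m^k,\,m2^m\})$.*

*Proof.* Let $F_S(c,i)=P[Ct(c,S)\le i]$. This is $0$ for $i<0$ and $1$ for $i\ge|S|$, so $F_S$ is a table of $|C||S|$ numbers. For $x\notin S$, conditioning on whether $c$ passes $x$ gives

$$
F_{S\cup\{x\}}(c,i)=a(c,x)\,F_S(c,i-1)+(1-a(c,x))\,F_S(c,i). \tag{1}
$$

For $H\subseteq C$, the probability that no count in $H$ exceeds $i$ is $F_S(H,i)=\prod_{c\in H}F_S(c,i)$, where an empty product is $1$. Success means that, for some $i$, the highest good count is $i$ and no bad count exceeds $i-1$. Hence

$$
P_q(S)=\sum_{i=0}^{|S|}\bigl(F_S(G,i)-F_S(G,i-1)\bigr)\,F_S(B,i-1). \tag{2}
$$

Order $X$ and visit the sets of size at most $k$ depth first, adding examples in increasing order and keeping the tables on the current path. By (1) and (2), each set $S$ costs $O(|C|(|S|+1))$. Finally, $\sum_{s\le k}(s+1)\binom ms$ is at most $(m+1)2^m$, and also at most $m^k\sum_{s\ge0}(s+1)/s!=2e\,m^k$. ∎

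### 4.2 Encoding a formula in the errors

Identify a truth assignment with its set of true variables. *Weighted CNF-SAT* asks whether a given CNF formula is satisfied by a set of exactly $k$ variables. With parameter $k$ it is W[2]-complete (Downey and Fellows, 1995).

For a formula with $m$ variables and $M$ clauses we may assume $1\le k\le m$ and $1\le M\le 2^{m-1}$. In every other case the question is trivial, or trying all assignments takes time polynomial in the length of the formula.

The reduction starts from two familiar facts. A clause is a linear inequality (Karp, 1972). Also, on sets of a fixed size, adding a constant to every coefficient only shifts a linear function.

**Lemma 2.** *From such a formula $\varphi$ and integer $k$ one can construct, in polynomial time, a number $p$ and a teaching instance whose examples are the $m$ variables, with the following property. For id and em alike, and for every $q\in(1/2,1]$, a $(q,p,k)$-PAC set exists if and only if some set of exactly $k$ variables satisfies $\varphi$.*

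*Proof.* View each clause $A$ as a set of literals. Let $n_A$ be its number of negative literals, and put $\sigma_A(x)=\mathbf 1[x\in A]-\mathbf 1[\neg x\in A]$. The number of literals of $A$ that are true under $S$ is $t_A(S)=n_A+\sum_{x\in S}\sigma_A(x)$. Define

$$
w_A(x)=k+n_A+k\,\sigma_A(x).
$$

Then $1\le w_A(x)\le 3m$, where the first inequality holds because $\sigma_A(x)=-1$ forces $n_A\ge1$. Moreover,

$$
\sum_{x\in S}w_A(x)=k^2+k\,t_A(S)\qquad\text{whenever }|S|=k. \tag{3}
$$

Let $\mathcal D$ be uniform, and let $c^*$ be the all-zero concept, checked without error. For each clause $A$ add a distinct concept $c_A$ that labels at least half the examples $1$. (For instance, list $M$ strings that begin with $1$, and complement those with fewer than $m/2$ ones.) Put $\delta=1/(2M)$, and choose the errors and the threshold so that

$$
a(c_A,x)=\delta^{\,w_A(x)},\qquad p=1-\tfrac12\,\delta^{\,k^2}.
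$$

These numbers have $O(m^2\log(2M))$ bits, so the construction takes polynomial time.

Under both measures, $c^*$ has similarity $1$ and every $c_A$ has similarity at most $1/2$. Thus $c^*$ is the only good concept. Its count is always $|S|$, so teaching fails exactly when some $c_A$ passes every example in $S$. Enlarging $S$ can only shrink this event, so it suffices to consider $|S|=k$.

By (3), $c_A$ then passes all of $S$ with probability $\delta^{\,k^2+k\,t_A(S)}$.

- If $S$ falsifies a clause $A$, then $t_A(S)=0$. Teaching fails with probability at least $\delta^{k^2}>1-p$.
- If $S$ satisfies $\varphi$, then every $t_A(S)\ge1$. By the union bound, teaching fails with probability at most $M\delta^{k^2+1}=1-p$.

So a set of size $k$ is $(q,p,k)$-PAC exactly when it satisfies $\varphi$. ∎

As an illustration, take three variables, $k=2$ and $A=x_1\vee\neg x_2$. The weights of $x_1,x_2,x_3$ are $5,1,3$. The falsifying pair $\{x_2,x_3\}$ has total weight $4=k^2$, while the two satisfying pairs have weights $6$ and $8$.

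The proof also shows that every $k$-element superset of a $(q,p,k)$-PAC set satisfies $\varphi$. In the reductions below it is therefore enough for an optimizer to return a set without its value: we pad the set to size $k$ and evaluate $\varphi$.

### 4.3 The six optimization problems

We begin with the teacher who maximizes the probability of success.

**Theorem 1.** *Probable-optimizing (id or em) can be solved in time $O(|C|m^k)$, and is W[2]-hard with parameter $k$.*

*Proof.* Apply Lemma 1 and keep a set of largest value. For hardness, take the instance of Lemma 2 with $q=1$ and the same $k$. The optimum is at least $p$ exactly when $(\varphi,k)$ is a yes-instance of Weighted CNF-SAT. ∎

The same instance serves for the teacher who maximizes the quality of the approximation.

**Theorem 2.** *Approx-optimizing (id or em) to a fixed precision can be solved in time $O(|C|m^k)$, and is W[2]-hard with parameter $k$.*

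*Proof.* Apply Lemma 1 to each of the constantly many values of $q$. Keep the largest $q$ for which some set has $P_q(S)\ge p$, together with that set. The value $q=0$ always qualifies. For hardness, take the instance of Lemma 2 with its $p$ and $k$. The optimum is $1$ for a yes-instance and at most $1/2$ for a no-instance. ∎

For the last pair of problems, recall the following hypotheses about formulas with $m$ variables (Impagliazzo and Paturi, 2001). ETH says that, for some $\eta>0$, 3-SAT cannot be solved in time $2^{\eta m}$. Strong ETH says that, for every $\epsilon>0$, there is an $r$ such that $r$-SAT cannot be solved in time $(2-\epsilon)^m$.

**Theorem 3.** *Size-optimizing (id or em) can be solved in time $O(m|C|2^m)$. If either version can be solved in time $T(m)$, then so can CNF-SAT with $m$ variables and clauses of any width, up to factors polynomial in the input length. In particular, ETH excludes time $2^{o(m)}$, and Strong ETH excludes time $(2-\epsilon)^m$ for every $\epsilon>0$.*

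*Proof.* Apply Lemma 1 with $k=m$ and keep a smallest set with $P_q(S)\ge p$, if there is one.

To decide whether $\varphi$ is satisfiable, first test the all-false assignment. Then, for each $k=1,\dots,m$, run the size-optimizer on the instance of Lemma 2 with its $p$ and with $q=1$. It returns a set of size at most $k$ exactly when some set of $k$ variables satisfies $\varphi$. This decides satisfiability with $m$ calls, each on an instance of polynomial length with exactly $m$ examples. ∎

The reuse of tables in Lemma 1 is what gives this upper bound. Spending $|C||S|^2$ operations separately on each set, as the original proof does, adds up to order $m^2|C|2^m$.

Allowing clauses of any width has a further benefit. A refutation of ETH was announced in October 2026 (OpenAI, 2026), which would make bounds conditional on ETH or Strong ETH vacuous. Our proof does not rely on that announcement. Kundu et al. (2026) list the absence of $2^{o(m)}$ and $(2-\epsilon)^m$ algorithms for *unrestricted* CNF-SAT among the hypotheses not known to be ruled out. Theorem 3 gives the two lower bounds under these weaker hypotheses as well. The block encoding of Cygan et al. does not give the second one in this way, since it can expand a clause into a number of sets exponential in its width.

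## 5 Conclusion

Theorems 1–3 contain all the bounds in Theorems 2–4 of Telle et al. (2026), for both identification and employment. The algorithms take one step of a recurrence per teaching set. The reduction preserves both $m$ and $k$, which is why a single construction gives the parameterized and the exponential lower bounds.

The original route does show one thing beyond those theorem statements: the problems remain hard when the learner makes no errors. Our reduction uses very small probabilities, though of polynomial bit length, and does not address that special case.
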